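\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\p}{\mathbb{P}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\dist}{\mathsf{dist}}
\newcommand{\Nad}{N_{\mathrm{ad}}}
\newcommand{\Nrand}{N_{\mathrm{rand}}}
\newcommand{\hv}{\widehat{v}}

\begin{document}

\title{Optimal Inference of Susceptible-Infected Cascades\\ Under a Testing Budget}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A Susceptible-Infected cascade starts at an unknown vertex of a network with $n$ vertices and maximum degree $\Delta$. In each round, a fraction $p$ of the vertices receives an error-prone test. We determine how many vertices are infected before the cascade can be located, up to constant factors and uniformly over $n^{-c}\le p\le 1$. When the tested vertices are chosen adaptively, the answer for the worst network is $\log n+p^{-1}e^{\gamma\log^* n}$, where $\gamma$ is the largest possible growth rate of the cascade. One procedure achieves this bound on every bounded-degree network, with heterogeneous transmission rates. When the tested vertices are chosen independently at random, the answer on regular trees and random regular graphs is $(p^{-1}\sqrt{\log(e/p)})^{\theta}\log n$, with $\theta=(1+\sqrt{\Delta-1})/2$. Random testing therefore loses a power of $1/p$ that grows without bound with the degree.
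\end{abstract}

\section{Introduction}

An epidemic, a rumor or a piece of malware is easiest to stop while it is confined to a small part of a network. At that stage it is also hard to see. Only a fraction of the population can be tested on a given day, and nearly all positive results are false alarms from healthy regions. The designer of a surveillance system needs to know how large an outbreak will be when it is found, and how this size responds to the number of tests and to their allocation.

Sridhar, Routtenberg and Poor \cite{srp} studied this problem for a stochastic Susceptible-Infected (SI) cascade on a bounded-degree graph, where each vertex is tested with probability $p$ in each round. Under a condition on the growth of neighborhoods, they locate a cascade with $n$ possible sources before $\mathrm{poly}\log n$ vertices are infected. They left two problems open: to find optimal estimators, and to handle tests that are allocated adaptively.

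We solve the adaptive problem on all bounded-degree graphs, with a matching worst-case lower bound. We also find the optimal performance under random testing on regular trees and random regular graphs, which are benchmark examples in \cite{srp}. Let $\Delta\ge3$ be the maximum degree, let $\lambda$ be the maximum transmission rate, and fix the error probability of a test. The optimal number of infections at the time of stopping has the following order.
\begin{center}
\renewcommand{\arraystretch}{1.6}
\begin{tabular}{lll}
\hline
Allocation of tests & Networks & Infections\\
\hline
adaptive & worst case over all graphs & $\log n+p^{-1}e^{(\Delta-2)\lambda\log^*n}$\\
independent & regular and tree-like & $\big(p^{-1}\sqrt{\log(e/p)}\big)^{(1+\sqrt{\Delta-1})/2}\log n$\\
\hline
\end{tabular}
\end{center}

Singling out one of $n$ locations takes about $\log n$ tests of infected vertices, so the natural guess for random testing is $p^{-1}\log n$ infections. The second line shows that this guess is wrong for every $\Delta\ge3$. A stochastic cascade has an unpredictable shape, and an observer who cannot predict the shape cannot tell which results to add up. For $\Delta=10$ the cost is already quadratic in $1/p$. With adaptive testing, by contrast, $1/p$ and $\log n$ are added rather than multiplied. The only overhead is the growth of the cascade during $\log^*n$ rounds of follow-up, and this overhead is unavoidable.

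\subsection{Related work}

The closest work is \cite{srp}, whose cascade and test models we use. On a regular tree, its stopping-time bound corresponds to $(p^{-1}\log n)^{C}$ infections with $C$ of order $\Delta$, and it proves no lower bound. Sridhar and Poor \cite{sp} obtained matching bounds for a deterministic cascade on trees and lattices, where the source determines the shape. Zou, Veeravalli, Li and Towsley \cite{zou} treat the quickest detection of slowly spreading events. Milling et al.\ \cite{milling} and Meirom et al.\ \cite{meirom} test for an epidemic from a single noisy snapshot. The algorithm of \cite{meirom} looks for vertices whose nearest neighbors all report an infection, which resembles one stage of our adaptive procedure. Batlle et al.\ \cite{batlle} allocate tests by submodular optimization and mutual information, with guarantees for those objectives. We know of no published result that determines the outbreak size at localization as a function of the testing rate.

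Several of our tools come from elsewhere. Repeatedly discarding unpromising locations is the idea of distilled sensing \cite{hcn}. Sample sizes that grow like a tower, and the resulting $\log^*n$ rounds, appear in the work of Agarwal, Agarwal, Assadi and Khanna \cite{aaak} on finding biased coins. A coin can be tossed many times in one round, whereas a vertex is tested once. Our extra samples must therefore come from other infected vertices, and Proposition \ref{prop:regions} shows how to find them in an arbitrary graph. Its proof uses a union bound over connected sets, as in the theory of greedy lattice animals \cite{cggk}. Scans over connected sets are studied in \cite{acd}. Weighted sums of observations, and lower bounds through the intersection of two independent copies of the hidden object, were used to detect paths by Arias-Castro, Cand\`es, Helgason and Zeitouni \cite{achz}; see also \cite{bp}.

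\subsection{Paper organization}

Section \ref{sec:notation} fixes notation. Section \ref{sec:models} describes the models and our two procedures. Section \ref{sec:results} states and discusses the main results, and Section \ref{sec:conclusion} lists open problems. The proofs are in the appendices.

\section{Notation}
\label{sec:notation}

For a graph $G=(V,E)$, we write $\dist$ for the graph distance and $\cN_v(r)$ for the set of vertices within distance $r$ of $v$. If the degrees are at most $\Delta$, then $|\cN_v(r)|\le2\Delta^r$. Logarithms are natural unless a base is shown, and $\log^*n$ is the number of times that $\log$ must be applied to $n$ to reach a value of at most $1$.

The letters $c$ and $C$ denote positive constants that may change from line to line. They depend only on the parameters that the relevant statement declares fixed, and never on $n$, $p$ or the graph. We write $x\asymp y$ if $cy\le x\le Cy$. An event holds \emph{with high probability} if its probability tends to $1$ as $n\to\infty$, uniformly in the parameters that are not fixed.

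\section{Models and Methods}
\label{sec:models}

\subsection{Cascade model}

The graph $G$ is connected and known, and its degrees are at most $\Delta$, where $\Delta\ge3$. Each edge $e$ has a rate $\lambda_e\in[\lambda_{min},\lambda]$, with $\lambda_{min}>0$. We use the first passage representation of the SI process \cite[Appendix A]{srp}. The edges carry independent weights $X_e\sim\mathrm{Exp}(\lambda_e)$, and the infection time $\tau_x$ is the least weight of a path from the source $v^*$ to $x$. The minimizing path is the \emph{ancestral line} of $x$. The cascade at time $t$ is $\cC(t):=\{x:\tau_x\le t\}$, and $\sigma_j$ is the first time at which it has $j$ vertices. Set
\[
b:=\Delta-1,\qquad \gamma:=(\Delta-2)\lambda,\qquad g:=(\sqrt b-1)\lambda,\qquad \theta:=\frac{\gamma}{2g}=\frac{1+\sqrt{\Delta-1}}2,\qquad \beta:=2e\Delta\lambda .
\]
The cascade grows at exponential rate at most $\gamma$ and travels at speed at most $\beta$ (Lemma \ref{lem:basic}).

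Our adaptive procedure rests on a geometric property of the cascade. For $2\le k\le|V|$, let $r_k(y)$ be the least integer $r$ with $|\cN_y(r)|\ge k$, and call $B_k(y):=\cN_y(r_k(y))$ a \emph{$k$-ball}. Starting from a typical infected vertex, a completely infected $k$-ball can be found within a predetermined region whose size is only quasi-polynomial in $k$.

\begin{proposition}
\label{prop:regions}
Fix $\Delta,\lambda_{min},\lambda$ and $\eta\in(0,1)$. There is a function $q(k)=\exp(C\log^4k)$ with the following property. For every $G$ with $n$ vertices and every $2\le k\le n$, there are deterministic regions $R_k(x)\subseteq V$, not depending on the source, such that $|R_k(x)|\le q(k)$ and such that $y\in R_k(x)$ if and only if $x\in R_k(y)$. Moreover, the edge weights determine a set of \emph{regular} vertices for which the following hold.
\begin{enumerate}
\item For each $M\le n$, with probability at least $1-\eta$, at least half of the vertices of $\cC(\sigma_M)$ are regular.
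\item If $x$ is regular and $v^*\notin R_k(x)$, then $R_k(x)\cap\cC(\tau_x)$ contains a $k$-ball.
\item If $x$ is regular, $4m\le n$, and at least half of the vertices of $\cC(\sigma_{2m})$ are regular, then $R_{4m}(x)\cap\cC(\max\{\tau_x,\sigma_{2m}\})$ contains a connected set of $m$ vertices.
\end{enumerate}
\end{proposition}

The regions are constructed explicitly in Appendix \ref{app:regions}.

\subsection{Observation model}

Tests are given in rounds $t=0,1,2,\ldots$, at most once per vertex per round. A correct test of $x$ returns $Y_x(t)=+1$ if $x\in\cC(t)$ and $Y_x(t)=-1$ otherwise. Each result is flipped independently with probability $\epsilon\in(0,1/2)$. The source lies in a known candidate set $U$ with $|U|=n$. We consider two ways of allocating tests.
\begin{itemize}
\item \emph{Adaptive testing.} Here $U=V$. In each round the observer tests at most $pn$ vertices, chosen using past results and private randomness. The schedule is \emph{non-adaptive} if it ignores past results.
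\item \emph{Random testing,} the model of \cite{srp}. Each vertex is tested independently with probability $p$ in each round, and $Y_x(t)=0$ if $x$ is not tested. The graph may be infinite. The \emph{signal strength} is $\delta:=p(1-2\epsilon)^2$.
\end{itemize}

A procedure stops in some round $T$ and outputs a vertex $\hv$. Its cost is $|\cC(T)|$. We say that it \emph{locates} the cascade if
\begin{equation}
\label{eq:locate}
\hv\in\cC(T)\qquad\text{or}\qquad\dist(v^*,\hv)\le\tfrac12\log_\Delta n .
\end{equation}
Our lower bounds apply even to this weak requirement.

\subsection{Estimation with adaptive testing}
\label{subsec:adaptive}

A location that has survived a check on $k$ vertices is a false alarm that occurs with probability about $e^{-ck}$. We can therefore afford nearly $e^{ck}$ tests around it in the next round. By Proposition \ref{prop:regions}, these tests suffice for a check on a far larger infected set.

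Fix $\eta\in(0,1/2)$ and a large constant $k_*$, which is specified in Appendix \ref{app:upper}. Put
\[
m:=\lceil\log n\rceil,\qquad \zeta:=\frac{(1-2\epsilon)^2}{2},\qquad s:=\left\lceil\frac{4+2\log\Delta}{\zeta\eta^2}\right\rceil,\qquad p':=\frac{\eta p}{8(1+s)q(k_*)} .
\]
Starting from $4m$, apply the map $\phi(k):=\lceil\log^5k\rceil$ until the value is at most $k_*$. List the values obtained as $k_1<\dots<k_I=4m$.

In every round we launch a \emph{cohort}, which includes each vertex independently with probability $p'$. A cohort goes through the following stages in consecutive rounds, starting with the round of its launch.
\begin{enumerate}
\item \emph{Stage $j<I$ (one round).} Test $R_{k_j}(x)$ for each member $x$. Keep $x$ in the cohort if some $k_j$-ball inside $R_{k_j}(x)$ has a strict majority of positive results in this round.
\item \emph{Stage $I$ ($s$ rounds).} Test $R_{4m}(x)$ in each of these rounds, for each remaining member $x$. Call a connected set $W$ of $m$ of these vertices \emph{confirmed} if the fraction of positives among its $sm$ results is at least $1-\epsilon-\eta(1-2\epsilon)/2$. If a confirmed set exists, stop and output a uniformly random vertex of one such set.
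\end{enumerate}
A cohort is discarded if it requests more than $2^{-j-1}pn$ tests in a stage $j<I$, or more than $pn/(2s)$ tests per round in stage $I$. Cohorts that request the same test share its result. At any time, at most one cohort is in each stage $j<I$ and at most $s$ are in stage $I$. The budget of $pn$ tests per round is therefore never exceeded.

\subsection{Estimation with random testing}
\label{subsec:random}

Our second procedure, and all of our lower bounds, concern the following setting.

\begin{assumption}
\label{as:tree}
The graph is $\Delta$-regular and all rates equal $\lambda$. For a fixed $\kappa>0$, the set $U_0$ of those $v\in U$ for which $\cN_v(\kappa\log n)$ induces a tree has size $(1-o(1))n$. The source is uniform on $U$.
\end{assumption}

This covers the infinite regular tree with an arbitrary candidate set, and regular graphs of logarithmic girth. For small $\kappa$, it also covers a uniformly random $\Delta$-regular graph with $U=V$, with high probability.

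The procedure guesses the first $m=\lceil\log n\rceil$ infected vertices exactly, and averages over what they go on to infect. Define
\begin{equation}
\label{eq:K}
K(\delta):=\left(\frac{\sqrt{\log(e/\delta)}}{\delta}\right)^{\theta},\qquad L_0:=\frac{\log K(\delta)}{\gamma}.
\end{equation}
Let $L:=L_0+\omega$ for a large constant $\omega$. Put $\mu:=\sqrt b\,\lambda$ and $\cI:=\{d\in\mathbb Z:|d-\mu L|\le2\sqrt{\mu L}\}$. A \emph{seed} is a connected set $S$ of $m$ vertices with $v\in S\subseteq\cN_v(2\beta\gamma^{-1}\log m)$ for some $v\in U_0$. Its score is
\[
Z_S(t):=\sum_{x}w_S(x)\big(Y_x(t)+p(1-2\epsilon)\big),\qquad w_S(x):=b^{-\dist(x,S)/2}\,\mathbf 1\{\dist(x,S)\in\cI\}.
\]
We stop when some seed has a score of at least $z:=p(1-2\epsilon)me^{gL}/4$, and output any vertex of that seed.

\begin{remark}
Both procedures scan at most $n\Delta^{2m}$ connected sets per round, which is polynomial in $n$. The adaptive procedure uses $\lambda_{min}$ and $\lambda$, but not the individual rates.
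\end{remark}

\section{Performance analysis}
\label{sec:results}

\subsection{Adaptive testing}

Let
\[
\Nad:=\log n+\frac{e^{\gamma\log^*n}}{p}.
\]

\begin{theorem}
\label{thm:upper}
Fix $\Delta,\lambda_{min},\lambda,\epsilon$ and $\eta$, and let $n$ be sufficiently large. For every graph with $n$ vertices, every source and every $p\in[n^{-0.9},1]$, the procedure of Section \ref{subsec:adaptive} satisfies
\[
\hv\in\cC(T)\qquad\text{and}\qquad|\cC(T)|\le C\Nad
\]
with probability at least $1-8\eta$.
\end{theorem}

No condition on the growth of neighborhoods is needed. An infected vertex also gives estimates of the source and of the full spread, in the form used in \cite{srp}. Indeed, whenever $\cC(T)\subseteq\cN_{v^*}(\beta T)$ (see Lemma \ref{lem:basic}), we get $\dist(v^*,\hv)\le\beta T$ and $\cC(T)\subseteq\cN_{\hv}(2\beta T)$.

\begin{theorem}
\label{thm:lower}
Fix $\Delta,\lambda,\kappa,\epsilon$ and $\eta$. There is $c>0$ such that, under Assumption \ref{as:tree} with $U=V$ and $p\ge n^{-c}$, every adaptive procedure satisfies
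\[
\p\big(\text{it locates the cascade and }|\cC(T)|\le c\Nad\big)\le3\eta+o(1).
\]
For a non-adaptive schedule, the same holds with $p^{-1}\log n$ in place of $\Nad$.
\end{theorem}

Thus $\Nad$ is the minimax order of the cost, including the coefficient $\gamma$ of $\log^*n$. The first test of an infected vertex occurs when the cascade has about $1/p$ vertices. From then on, the number of such tests can at most be exponentiated in each round, and it has to reach order $\log n$. One consequence is that the testing rate can be reduced from $1$ to $e^{\gamma\log^*n}/\log n$ at the price of only a constant factor in the worst-case outbreak size.

\subsection{Random testing}

Let $\Nrand:=K(\delta)\log n$, with $K$ as in \eqref{eq:K}.

\begin{theorem}
\label{thm:random}
Fix $\Delta,\lambda,\kappa$ and $\epsilon_0>0$. There are $c,C>0$ such that the following hold for random testing under Assumption \ref{as:tree}, uniformly over $p\in(0,1]$ and $\epsilon\in[\epsilon_0,1/2)$ with $\delta\ge n^{-c}$.
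\begin{enumerate}
\item With high probability, the procedure of Section \ref{subsec:random} locates the cascade and satisfies
\[
|\cC(T)|\le C\Nrand,\qquad v^*\in\cC(T)\subseteq\cN_{\hv}(C\log\Nrand).
\]
\item Every procedure satisfies $\p\big(\text{it locates the cascade and }|\cC(T)|\le c\Nrand\big)=o(1)$.
\end{enumerate}
\end{theorem}

Informally, the exponent arises as follows. In time $L$, one infected vertex produces about $e^{\gamma L}$ infections. Two independent runs from that vertex share only about $e^{2gL}/\sqrt L$ of them, and this overlap measures the predictable part of the cascade. The descendants of a known vertex therefore supply one unit of evidence when $\delta e^{2gL}/\sqrt L\approx1$, that is, when $L\approx L_0$. Guessing one more early vertex costs a constant amount of evidence, and guessing the source costs $\log n$. So the cascade becomes visible at time $L_0$ after it has reached $\log n$ vertices, when its size is $e^{\gamma L_0}\log n=\Nrand$.

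The theorem covers inaccurate tests as well as rare ones. Any adaptive procedure can be simulated from the data of random testing with $p=1$, so adaptivity cannot compensate for inaccuracy.

\begin{corollary}
In the setting of Theorem \ref{thm:random} with $p=1$, no rule for allocating tests locates the cascade with non-vanishing probability before $cK((1-2\epsilon)^2)\log n$ vertices are infected. This number is at least $c(1-2\epsilon)^{-1-\sqrt{\Delta-1}}\log n$.
\end{corollary}

\begin{remark}
The power $p^{-\theta}$ is due to sampling vertices independently. Running only stage $I$ of Section \ref{subsec:adaptive}, with $p'=\eta p/(2sq(4m))$, gives a non-adaptive schedule that tests whole regions. The proof of Theorem \ref{thm:upper}, with $I=1$, bounds its cost by $p^{-1}\exp(O((\log\log n)^4))$. Clustering the tests thus restores the first power of $1/p$. By Theorem \ref{thm:lower}, going below order $p^{-1}\log n$ requires adaptivity.
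\end{remark}

\section{Conclusion}
\label{sec:conclusion}

We have determined the order of the outbreak size at which an SI cascade can be located, for adaptive testing in the worst case over bounded-degree networks and for random testing on regular tree-like networks. The results are asymptotic, and the constants in the adaptive procedure are large. Three questions remain open. The first is the worst-case dependence on $\delta$ under random testing over all graphs of maximum degree $\Delta$. The second is the exact order for the best non-adaptive schedule. The third is the adaptive cost when $p\to0$ and $\epsilon\to1/2$ together.

\appendices

\section{Basic properties of the cascade}
\label{app:basic}

The facts in this appendix are standard. We include proofs to fix the constants.

\begin{lemma}
\label{lem:basic}
The following hold on every graph.
\begin{enumerate}
\item[(a)] $\E|\cC(\sigma_j+u)|\le3je^{\gamma u}$ for $1\le j\le|V|$ and $u\ge0$.
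\item[(b)] $\p(\cC(t)\not\subseteq\cN_{v^*}(\beta t))\le2^{-\beta t}$ for $t>0$.
\item[(c)] A vertex is touched by at most $\Delta^{2\ell}$ connected sets of $\ell$ edges, and lies in at most $\Delta^{2\ell}$ connected sets of $\ell$ vertices.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Since $\cC(t)$ is connected, at most $\Phi(t):=(\Delta-2)|\cC(t)|+2$ edges leave it. So $\Phi$ jumps by $\Delta-2$ at rate at most $\lambda\Phi$, and $\E\Phi(\sigma_j+u)\le((\Delta-2)j+2)e^{\gamma u}$.

(b) Any $d$ distinct edges have total weight at most $t$ with probability at most $(\lambda t)^d/d!\le(e\lambda t/d)^d$. Take $d=\lceil\beta t\rceil$ and sum over the at most $\Delta^d$ paths of length $d$ from $v^*$.

(c) A connected set of $\ell$ edges is traced out by a walk of length $2\ell$ from any of its vertices. For vertex sets, use a spanning tree.
\end{proof}

\begin{lemma}
\label{lem:tree}
On the infinite $\Delta$-regular tree with all rates equal to $\lambda$, we have $\E\sigma_j\le(1+\log j)/\gamma$ and $\mathrm{Var}(\sigma_j)\le2/\gamma^2$. Moreover, for each $u\ge0$, the event
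\[
\sigma_m\le\frac{2\log m}{\gamma},\qquad\sum_{x\in\cC(\sigma_m)}(\sigma_m-\tau_x)\le\frac{2m}\gamma,\qquad\frac12me^{\gamma u}\le|\cC(\sigma_m+u)|\le2me^{\gamma u}
\]
has probability tending to $1$ as $m\to\infty$, uniformly in $u$.
\end{lemma}

\begin{proof}
The gaps $\sigma_{j+1}-\sigma_j$ are independent exponentials with rates $\gamma j+2\lambda$, which gives the moment bounds. The sum in the display equals $\sum_{j<m}j(\sigma_{j+1}-\sigma_j)$, so its mean is at most $m/\gamma$ and its variance is at most $m/\gamma^2$. For $j\ge m$, the difference $\sigma_j-\sigma_m$ has mean $\gamma^{-1}\log(j/m)+O(1/m)$ and variance $O(1/m)$. Chebyshev's inequality gives all three claims.
\end{proof}

\emph{Coupling with the tree.} Under Assumption \ref{as:tree}, decrease $\kappa$ if necessary so that $\kappa\log n\le\frac12\log_\Delta n$, and put $t_{max}:=\kappa\log n/(2\beta)$. For a source $v\in U_0$, identify $\cN_v(\kappa\log n)$ with a ball of the infinite tree, and give the two the same edge weights. By Lemma \ref{lem:basic}(b), with high probability the tree cascade stays within distance $\frac12\kappa\log n$ of $v$ until time $t_{max}$. On this event the two cascades agree until $t_{max}$, so Lemma \ref{lem:tree} may be used on $G$ up to that time. On the same event, a procedure that locates the cascade by time $t_{max}$ satisfies the second condition of \eqref{eq:locate}.

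\section{Proof of Proposition \ref{prop:regions}}
\label{app:regions}

\subsection{Regular vertices}

Let $A\ge1$. A connected set of $\ell\ge1$ edges is \emph{typical} if its total weight lies in $[\ell/A,A\ell]$. A vertex is \emph{regular} if every connected edge set that touches it is typical.

\begin{lemma}
\label{lem:regular}
If the constant $A$ is large enough, then for each $M\le n$ the expected number of irregular vertices in $\cC(\sigma_M)$ is at most $\eta M/2$.
\end{lemma}

\begin{proof}
By the bound in the proof of Lemma \ref{lem:basic}(b) and a Chernoff bound, a fixed set of $\ell$ edges is atypical with probability at most $\xi^\ell$, where $\xi:=e\lambda/A+2e^{-\lambda_{min}A/2}$.

Let $y_1,y_2,\ldots$ be the vertices in order of infection. An irregular vertex of $\cC(\sigma_M)$ is touched by an atypical set $F$, and the first vertex of $F$ to be infected is some $y_i$ with $i\le M$. Then $F$ touches $y_i$ and none of $y_1,\ldots,y_{i-1}$. By Dijkstra's algorithm, the event that $(y_1,\ldots,y_i)$ takes a given value depends only on the edges touching its first $i-1$ entries. Conditionally on this event, all other edges keep their original joint law. A connected set of $\ell$ edges touches at most $\ell+1$ vertices, so by Lemma \ref{lem:basic}(c) the expectation is at most $M\sum_{\ell\ge1}(\ell+1)(\Delta^2\xi)^\ell$. Finally, $\xi\to0$ as $A\to\infty$.
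\end{proof}

Fix such an $A$. Item 1 of the proposition follows from Markov's inequality. The rest of the proof is deterministic.

\subsection{The regions}

Fix $k$, and write $r=r_k$ and $B=B_k$. We have $1\le r(y)<k$ and $k\le|B(y)|\le\Delta k$. Also $|r(y)-r(y')|\le\dist(y,y')$, since $\cN_{y'}(r(y)+\dist(y,y'))\supseteq B(y)$.

Let $G_k$ be the graph on $V$ in which $y$ and $y'$ are adjacent if $B(y)\cap B(y')\ne\emptyset$, and let $\dist_k$ be its distance. Every vertex of $B(y)$ is within $G_k$-distance $1$ of $y$. In particular, $G_k$ contains $G$.

\begin{lemma}
\label{lem:degree}
Each closed neighborhood in $G_k$ has at most $D_k:=(\Delta k)^{3+\log_2k}$ vertices.
\end{lemma}

\begin{proof}
A \emph{move} from a vertex $y$ goes to any vertex of $B(y)$, possibly $y$ itself. Suppose that $z_0\in B(x)\cap B(y)$, and let $z_0,\ldots,z_\ell=y$ be a shortest path, so that $\ell\le r(y)<k$. Then $r(z_d)\ge r(y)-(\ell-d)\ge d$ for each $d$. Hence $x\to z_0\to z_1\to z_2\to z_4\to\cdots\to z_\ell$ is a sequence of at most $3+\log_2k$ moves. Each move has at most $\Delta k$ choices.
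\end{proof}

Put $J:=\lceil3A^2\rceil$ and $h_k:=1+\lceil6J(\log_2(2JD_k)+2)\rceil$, and define
\[
R_k(x):=\{y:\dist_k(x,y)\le3h_k\}.
\]
This relation is symmetric. Since $\log D_k$ and $h_k$ are both $O(\log^2k)$, we have $|R_k(x)|\le D_k^{3h_k}\le\exp(C\log^4k)$.

\begin{lemma}
\label{lem:line}
If $x$ is regular, then at least one of the following holds.
\begin{enumerate}
\item[(a)] There is $y$ with $\dist_k(x,y)\le h_k$ and $B(y)\subseteq\cC(\tau_x)$.
\item[(b)] The whole ancestral line of $x$ lies within $G_k$-distance $h_k$ of $x$.
\end{enumerate}
\end{lemma}

\begin{proof}
Write the ancestral line as $x=x_0,x_1,\ldots,x_D=v^*$. Let $j^*$ be the least $j$ with $B(x_j)\subseteq\cC(\tau_x)$, or $D+1$ if there is none. For $\ell=1,2,4,\ldots$, consider the block $\{x_j:\ell\le j<2\ell,\ j<j^*\}$. We claim that each block is covered by $2J$ closed neighborhoods of $G_k$.

First consider the vertices of the block with $r(x_j)\ge\ell/J$. Split $[\ell,2\ell)$ into $J$ intervals of length $\ell/J$. Two such vertices with indices in the same interval lie in each other's balls, so $J$ neighborhoods cover them all.

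Among the vertices of the block with $r(x_j)<\ell/J$, choose a maximal family whose balls are pairwise disjoint. Its closed neighborhoods cover all of these vertices, so it is enough to show that the family has fewer than $J$ members. Suppose that it has $J$ members. For each such member $x_j$, since $j<j^*$, there is $y\in B(x_j)$ with $\tau_y>\tau_x$. A shortest path in $G$ from $x_j$ to $y$ stays in $B(x_j)$ and has fewer than $\ell/J$ edges. Its weight is at least
\[
\tau_y-\tau_{x_j}>\tau_x-\tau_{x_j}\ge\ell/A ,
\]
where the last step applies the regularity of $x$ to the path $x_0,\ldots,x_j$. These $J$ paths are disjoint. Together with the ancestral line from $x$ to the end of the block, they form a connected set of fewer than $3\ell$ edges that touches $x$. Its weight exceeds $J\ell/A\ge3A\ell$, which contradicts regularity. This proves the claim.

A block is connected in $G_k$ and is covered by $2J$ sets of $G_k$-diameter at most $2$. Its $G_k$-diameter is therefore at most $6J-1$. By Lemma \ref{lem:degree}, it also has at most $2JD_k$ vertices. Every nonempty block except possibly the last has exactly $\ell$ vertices, so there are at most $\log_2(2JD_k)+2$ nonempty blocks. Crossing them in order gives $\dist_k(x,x_j)\le h_k$ for all $j\le\min\{j^*,D\}$. This is (a) if $j^*\le D$, and (b) otherwise.
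\end{proof}

We now prove item 2. If $v^*\notin R_k(x)$, then (b) fails and (a) holds. The ball in (a) is within $G_k$-distance $h_k+1$ of $x$, so it lies in $R_k(x)$.

For item 3, take $k=4m$. If (a) holds for $x$, the ball contains the required connected set. Otherwise $\dist_k(x,v^*)\le h_k$. Let $x'$ be a regular vertex of $\cC(\sigma_{2m})$. Since $|\cC(\tau_{x'})|\le2m<k$, alternative (a) is impossible for $x'$. Its ancestral line therefore lies within $G_k$-distance $h_k$ of $x'$, hence within $2h_k$ of $v^*$ and within $3h_k$ of $x$. The union of these lines is a connected subset of $R_{4m}(x)\cap\cC(\sigma_{2m})$ with at least $m$ vertices, and so it contains a connected set of exactly $m$ vertices. \qed

\section{Proof of Theorem \ref{thm:upper}}
\label{app:upper}

\subsection{The number of stages}

Fix $y_0>e$ such that $\phi(k)\le(\log y)^6$ whenever $y\ge y_0$ and $2\le k\le y^6$. Choose $k_*\ge y_0^6$ so large that
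\begin{equation}
\label{eq:kstar}
\sum_{k\ge\log^5k_*}e^{-\zeta k}\le\eta,\qquad\text{and}\qquad\phi(k)\le k/2,\quad q(k)^2e^{-\zeta\phi(k)}\le k^{-2}\quad\text{for all }k>k_* .
\end{equation}
For large $n$ we have $I\ge2$, $k_1\ge\log^5k_*$ and $k_j\ge2^j$. Write $\log^{(i)}$ for the $i$-fold logarithm. Induction on $i$ gives $k_{I-i}\le(\log^{(i)}n)^6$, and $k_{I-i}>k_*$ forces $\log^{(i)}n>y_0$. Taking $i=I-2$ shows that
\begin{equation}
\label{eq:I}
I\le\log^*n+1.
\end{equation}

\subsection{A good event for the cascade}

Let $M:=\lceil\max\{4/(\eta p'),\sqrt{\log n}\}\rceil$, which is at most $n$ for large $n$. We follow the cohort launched in round
\[
t_0:=\max\{\lceil\sigma_M\rceil,\ \lceil\sigma_{2m}\rceil-I+1\}.
\]
Its last stage starts no earlier than $\sigma_{2m}$, and ends in a round $t_1\le\max\{\sigma_M+I+s,\ \sigma_{2m}+s\}$. By Lemma \ref{lem:basic}(a) and \eqref{eq:I},
\[
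\E|\cC(t_1)|\le3Me^{\gamma(I+s)}+6me^{\gamma s}\le C\Nad ,
\]
where we used $\sqrt{\log n}\,e^{\gamma\log^*n}=o(\log n)$. Also $\E\sigma_n\le n/\lambda_{min}$. By Markov's inequality and item 1 of Proposition \ref{prop:regions}, the following hold together with probability at least $1-3\eta-o(1)$:
\begin{itemize}
\item $|\cC(t_1)|\le C\Nad/\eta\le n^{0.95}$ and $t_1<n^2$;
\item at least half of $\cC(\sigma_M)$, and at least half of $\cC(\sigma_{2m})$, consists of regular vertices.
\end{itemize}
Condition on edge weights with these properties, so that $t_0$ and $t_1$ are fixed. Generate in advance the result that each vertex would give in each round. These results are independent of one another and of the initial members of each cohort. We analyze the cohort launched at $t_0$ as if it ran to completion, and then bound the probability that it is discarded.

\subsection{The cohort confirms a set}

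Call $x\in\cC(\sigma_M)$ \emph{good} if it is regular and $v^*\notin R_{k_j}(x)$ for all $j<I$. By the symmetry of the regions, the second condition excludes at most
\[
Iq(k_{I-1})=\exp\big(O((\log\log\log n)^4)\big)=o(\sqrt{\log n})
\]
vertices. So there are at least $M/4$ good vertices, and the cohort includes one of them with probability at least $1-e^{-p'M/4}\ge1-\eta$.

Fix a good member $x$. By item 2 of Proposition \ref{prop:regions}, in each stage $j<I$ its region contains a completely infected $k_j$-ball. By Hoeffding's inequality, this ball fails to have a positive majority with probability at most $e^{-\zeta k_j}$. By \eqref{eq:kstar}, $x$ reaches stage $I$ with probability at least $1-\eta$. By item 3, its region then contains a connected set of $m$ vertices that are infected throughout that stage. This set is confirmed with probability at least $1-e^{-\zeta\eta^2sm}=1-o(1)$.

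\subsection{The cohort is not discarded}

Stage $1$ requests at most $p'nq(k_*)$ tests in expectation. Let $2\le j\le I$. If $R_{k_{j-1}}(x)$ is disjoint from $\cC(t_1)$, a union bound over its balls shows that $x$ passes the check of stage $j-1$ with probability at most $q(k_{j-1})e^{-\zeta k_{j-1}}$. By symmetry, there are at most $|\cC(t_1)|q(k_{j-1})$ other vertices $x$. The expected number of tests requested in a round of stage $j$ is therefore at most
\[
p'q(k_j)^2\big(ne^{-\zeta k_{j-1}}+n^{0.95}\big)\le2p'nk_j^{-2}.
\]
Here we used \eqref{eq:kstar} and $k_jq(k_j)=n^{o(1)}$. For every $j\le I$, the expectation is thus at most $4q(k_*)p'n4^{-j}$. By Markov's inequality, the cohort is discarded with probability at most
\[
\frac{4q(k_*)p'}{p}\Big(\sum_{j\ge1}2^{1-j}+2s\Big)=\eta .
\]

\subsection{Confirmed sets are mostly infected}

Let $W$ be a connected set of $m$ vertices of which more than $\eta m$ lie outside $\cC(t)$. Over the $s$ rounds ending at $t$, its expected fraction of positives is at most $1-\epsilon-\eta(1-2\epsilon)$. By Hoeffding's inequality, it meets the threshold for confirmation with probability at most $e^{-\zeta\eta^2sm}\le n^{-4}\Delta^{-2m}$. There are at most $n\Delta^{2m}$ sets $W$, so with probability at least $1-1/n$ no such set is confirmed before round $n^2$. On this event, an output made before round $n^2$ is uninfected with probability at most $\eta$.

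Adding up the failure probabilities, we have $T\le t_1$, $\hv\in\cC(T)$ and $|\cC(T)|\le C\Nad/\eta$ with probability at least $1-7\eta-o(1)$. \qed

\section{Proof of Theorem \ref{thm:lower}}
\label{app:lower}

Let $H(t)$ be the number of tests given to infected vertices in rounds up to $t$, with $H(t)=0$ for $t<0$. An adaptive procedure gives no tests after it stops. Let $\Q$ be the law under which the cascade is unchanged but every result is generated as if the tested vertex were healthy. Let $\mathcal G_t$ be generated by the whole cascade, the private randomness, and the results up to round $t$. Then $H(t+1)$ is $\mathcal G_t$-measurable. With $\rho:=(1-\epsilon)/\epsilon$, the likelihood ratio of $\p$ to $\Q$ on $\mathcal G_t$ is at most $\rho^{H(t)}$, and it equals $1$ when $H(t)=0$. Hence
\begin{equation}
\label{eq:change}
\p(\mathcal A,\ H(t)\le u)\le\rho^u\,\Q(\mathcal A)\qquad\text{for all }\mathcal A\in\mathcal G_t .
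\end{equation}

Under $\Q$, the tests and the output are independent of the cascade. In particular, $\hv$ is within distance $\frac12\log_\Delta n$ of $v^*$ with $\Q$-probability at most $2n^{-1/2}$. Put $u^*:=\log n/(4\log\rho)$. Then \eqref{eq:change} gives, for each $t$,
\begin{equation}
\label{eq:fewhits}
\p\big(T\le t,\ \dist(v^*,\hv)\le\tfrac12\log_\Delta n,\ H(t)\le u^*\big)\le2n^{-1/4}.
\end{equation}
It remains to show that $H$ is slow to reach $u^*$. Passage times are symmetric and the source is uniform, so Lemma \ref{lem:basic}(a) gives $\Q(x\in\cC(t))\le3e^{\gamma t}/n$ for each $x$. With $C_1:=3/(1-e^{-\gamma})$, it follows that
\begin{equation}
\label{eq:meanhits}
\E_{\Q}H(t)\le C_1pe^{\gamma t},\qquad\E_{\p}H(t)\le\sum_{t'=0}^t\E|\cC(t')|\le C_1e^{\gamma t}.
\end{equation}

\emph{The term $\log n$.} Let $t_a$ be the largest integer with $C_1e^{\gamma t_a}\le\eta u^*$. By \eqref{eq:meanhits}, $\p(H(t_a)>u^*)\le\eta$. Moreover $e^{\gamma t_a}\asymp\log n$.

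\emph{The term $e^{\gamma\log^*n}/p$.} Let $t_0$ be the largest integer, possibly negative, with $C_1pe^{\gamma t_0}\le\eta$. Define
\[
u_0:=0,\qquad u_j:=(2e^\gamma)^j\rho^{u_{j-1}} .
\]
We have $\p(H(t_0)>0)=\Q(H(t_0)>0)\le\eta$. For $j\ge1$, apply \eqref{eq:change} at time $t_0+j-1$ to the event $\{H(t_0+j)>u_j\}$. With \eqref{eq:meanhits}, this gives
\[
\p\big(H(t_0+j-1)\le u_{j-1},\ H(t_0+j)>u_j\big)\le\rho^{u_{j-1}}\frac{\eta e^{\gamma j}}{u_j}=\eta2^{-j}.
\]
So with probability at least $1-2\eta$, we have $H(t_0+j)\le u_j$ for all $j\ge0$.

Since $u_{j-1}\ge j-1$, there is a constant $C_2\ge3$ with $u_j\le\exp(C_2(1+u_{j-1}))$. The numbers $u_j':=2C_2(1+u_j)$ then satisfy $u_j'\le4C_2e^{u'_{j-1}/2}\le e^{u'_{j-1}}$. Hence $\log^*u_j\le j+C_3$ for an integer constant $C_3$. For $j=\log^*n-C_3-3$ and large $n$, we obtain $u_j\le\log\log n\le u^*$. Thus $t_b:=t_0+j$ satisfies $\p(H(t_b)>u^*)\le2\eta$ and $e^{\gamma t_b}\asymp e^{\gamma\log^*n}/p$.

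\emph{Conclusion.} Let $t:=\max\{t_a,t_b\}$, so that $e^{\gamma t}\asymp\Nad$. If $p\ge n^{-c}$ with $c$ small, then $t\le t_{max}$. By \eqref{eq:fewhits} and the coupling in Appendix \ref{app:basic}, the cascade is located by round $t$ with probability at most $2\eta+o(1)$. By the moment bounds in Lemma \ref{lem:tree} and Chebyshev's inequality, $|\cC(t)|>c\Nad$ with probability at least $1-\eta-o(1)$ when $c$ is small. This proves the first claim.

A non-adaptive schedule may be continued after the procedure stops, and $H(t)$ then has the same law under $\p$ and $\Q$. Let $t$ be the largest integer with $C_1pe^{\gamma t}\le\eta u^*$. Then $\p(H(t)>u^*)\le\eta$ and $e^{\gamma t}\asymp p^{-1}\log n$, and we conclude in the same way. \qed

\section{Proof of Theorem \ref{thm:random}}
\label{app:random}

Note that $\mu=\lambda+g$. By \eqref{eq:K}, $e^{2gL_0}=\sqrt{\log(e/\delta)}/\delta$ and $1+L_0\asymp\log(e/\delta)$. Therefore
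\begin{equation}
\label{eq:balance}
\frac{\delta e^{2gL_0}}{\sqrt{1+L_0}}\asymp1 .
\end{equation}
If $\delta\ge n^{-c}$ with $c$ small, then $L_0$ is at most a small multiple of $\log n$. We take $c$ so small that the times used below are at most $t_{max}$ with high probability, and that each seed and the support of its weights lie inside the corresponding tree ball.

Let $\Gamma_d$ denote a sum of $d$ independent $\mathrm{Exp}(\lambda)$ variables, and put $\pi_d(y):=e^{-y}y^d/d!$. In the tree, a connected set of $m\ge2$ vertices has $(b-1)m+2$ outgoing edges, a number between $bm/2$ and $bm$. Each leads to a \emph{branch}, which has $b^{d-1}$ vertices at distance $d$ from the set. Given the cascade up to time $\sigma_m$, the branches of $\cC(\sigma_m)$ evolve independently, with fresh exponential weights.

\subsection{The upper bound}

\begin{lemma}
\label{lem:signal}
Consider a branch whose parent vertex is infected at time $0$, and let $d(x)\ge1$ be the distance of $x$ from the parent. Let $\Xi$ be the sum of $b^{-d(x)/2}$ over the vertices with $d(x)\in\cI$ that are infected by time $L$. If $\mu L>4$, then $\E\Xi\ge\frac3{4b}e^{gL}$ and $\E\Xi^2\le Ce^{2gL}$.
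\end{lemma}

\begin{proof}
Since $\p(\Gamma_d\le L)\ge\pi_d(\lambda L)$, we have
\[
\E\Xi\ge\frac1b\sum_{d\in\cI}b^{d/2}\pi_d(\lambda L)=\frac{e^{gL}}b\sum_{d\in\cI}\pi_d(\mu L)\ge\frac{3e^{gL}}{4b},
\]
by Chebyshev's inequality for the Poisson law.

For the second moment we use an additive martingale, as in \cite{biggins}. The \emph{frontier} consists of the uninfected vertices whose parent is infected. Let $F(t)$ be the sum of $b^{-d(x)/2}$ over the frontier. The infection of $x$ increases $F$ by $(\sqrt b-1)b^{-d(x)/2}$, so $\Xi\le F(L)/(\sqrt b-1)$. The sum of $b^{-d(x)}$ over the frontier always equals $1/b$. Hence
\[
\frac{d}{dt}\E F(t)^2=2g\,\E F(t)^2+\frac{\lambda(\sqrt b-1)^2}{b},
\]
which gives $\E F(L)^2\le Ce^{2gL}$.
\end{proof}

Given the cascade, $Z_S(t)$ is a sum of independent terms, and its mean is $2p(1-2\epsilon)\sum_{x\in\cC(t)}w_S(x)$. Its variance is at most
\[
p\sum_xw_S(x)^2\le pm|\cI|\le5pm\sqrt{\mu L}.
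\]
Since $\frac\mu2\log b=\lambda\sqrt b\log\sqrt b>g$, we have $\max_xw_S(x)\le e^{-gL}$ when $\omega$ is large. Each term then deviates from its mean by at most $2e^{-gL}$. By Bernstein's inequality, $Z_S(t)$ deviates from its conditional mean by $z$ or more with probability at most
\[
2\exp\left(-\frac{z^2}{10pm\sqrt{\mu L}+pm/3}\right)\le2\exp\left(-\frac{\delta e^{2gL}m}{176\sqrt{\mu L}}\right).
\]
By \eqref{eq:balance}, a large constant $\omega$ makes this at most $2n^{-3}\Delta^{-2m}$. There are at most $n\Delta^{2m}$ seeds. So with high probability, every score in every round up to $t_{max}$ is at distance less than $z$ from its conditional mean.

By Lemmas \ref{lem:basic}(b) and \ref{lem:tree}, the set $S^*:=\cC(\sigma_m)$ is a seed with high probability. By Lemma \ref{lem:signal}, the sum of $w_{S^*}$ over the tree cascade at time $\sigma_m+L$ has conditional mean at least $\frac38me^{gL}$ and conditional variance $O(me^{2gL})$, given the past at $\sigma_m$. It is therefore at least $\frac14me^{gL}$ with high probability. In round $\lceil\sigma_m+L\rceil$, the score of $S^*$ then has conditional mean at least $2z$. It follows that $T\le\sigma_m+L+1$, and Lemma \ref{lem:tree} gives
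\[
|\cC(T)|\le2me^{\gamma(L+1)}\le C\Nrand .
\]

Let $t_1:=2\gamma^{-1}\log m+L+1$. With high probability, $T\le t_1$ and $\cC(T)\subseteq\cN_{v^*}(\beta t_1)$. The seed that triggers the stop has a positive conditional mean, so it is within distance $2\mu L$ of $\cC(T)$. Its diameter is $O(\log m)$. Hence every vertex of $\cC(T)$ is within distance $O(\log m+L)=O(\log\Nrand)$ of $\hv$. For small $c$ this distance is below $\frac12\log_\Delta n$, which proves item 1.

\subsection{The overlap of two cascades}

Let $\chi$ be the chi-squared divergence of the law of $Y_x(t)$ at an infected vertex from its law at a healthy vertex. Then
\[
\chi=\frac{p(1-2\epsilon)^2}{\epsilon(1-\epsilon)}\le\frac{2\delta}{\epsilon_0}.
\]
In this subsection, all functions of $(a,a')$ are zero unless $a,a'\ge0$. Let $\nu(a,a'):=\lfloor\min\{a,a'\}\rfloor+1$. On a rooted $b$-ary tree, let $\tau$ and $\tau'$ be the infection times of two independent cascades from the root, and set
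\[
\Omega(a,a'):=\sum_x\nu(a-\tau_x,\,a'-\tau'_x).
\]
If the root is infected at times $t-a$ and $t-a'$ in the two cascades, with $t$ an integer, then $\Omega(a,a')$ counts the pairs (vertex, round up to $t$) at which both cascades are present.

\begin{lemma}
\label{lem:overlap}
There is $c_0>0$, depending only on $\Delta$ and $\lambda$, such that for every $L\ge0$ with $\chi e^{2gL}/\sqrt{1+L}\le c_0$,
\[
\E(1+\chi)^{\Omega(a,a')}\le2\qquad\text{for all }a,a'\le L .
\]
\end{lemma}

\begin{proof}
For independent $X,X'\sim\mathrm{Exp}(\lambda)$, define $\cT\psi(a,a'):=b\,\E\psi(a-X,a'-X')$. Let
\[
f(a,a'):=\frac{e^{g(a+a')}}{\sqrt{a_0+a+a'}},
\]
where $a_0\ge\max\{1,1/(2g)\}$ is a constant. Then $f$ is increasing in $a+a'$ on the positive quadrant.

\emph{Step 1: $\cT$ contracts $f^2$.} Put $\Sigma:=X+X'$. When $\Sigma\le a+a'$, we have $(a_0+a+a')/(a_0+a+a'-\Sigma)\le1+\Sigma/a_0$. Hence
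\[
\cT(f^2)\le\alpha f^2,\qquad\alpha:=b\,\E\big[e^{-2g\Sigma}(1+\Sigma/a_0)\big].
\]
Since $b\,\E e^{-2g\Sigma}<b\,\E e^{-g\Sigma}=b(\lambda/\mu)^2=1$, we can fix $a_0$ so large that $\alpha<1$.

\emph{Step 2: the mean overlap is $O(f)$.} Let $\bar\Omega:=\E\Omega=\sum_{d\ge0}\cT^d\nu$, so that $\bar\Omega=\nu+\cT\bar\Omega$. From $\nu(a,a')\le Ce^{g(a+a')/2}$ we get
\[
\bar\Omega(a,a')\le C\sum_{d\ge0}\varphi_d(a)\varphi_d(a'),\qquad\varphi_d(a):=b^{d/2}\,\E\big[e^{g(a-\Gamma_d)/2};\,\Gamma_d\le a\big].
\]
Here $\varphi_0(a)=e^{ga/2}$. For $d\ge1$, inserting the Gamma density gives
\[
\varphi_d(a)=\mu e^{ga}\int_0^ae^{-g(a-y)/2}\,\pi_{d-1}(\mu y)\,dy .
\]
Poisson probabilities sum to $1$ and satisfy $\max_d\pi_d(y)\le C/\sqrt{1+y}$. Therefore $\sum_d\varphi_d(a)\le Ce^{ga}$ and $\max_d\varphi_d(a)\le Ce^{ga}/\sqrt{1+a}$. Use the second bound for the larger of $a$ and $a'$, and the first bound for the smaller. This gives $\bar\Omega\le C_4f$ for a constant $C_4$.

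\emph{Step 3: induction on depth.} Put $C_5:=(C_4+1)^2/(1-\alpha)$ and $c_0:=1/C_5$. Then $C_5\chi f\le1$ for $a,a'\le L$. Let $\Omega_h$ be the part of $\Omega$ that comes from vertices of depth less than $h$, and let $\psi_h:=\E(1+\chi)^{\Omega_h}-1$. We claim that
\[
\psi_h\le\chi\bar\Omega+C_5\chi^2f^2\qquad\text{for }a,a'\le L .
\]
This holds for $\psi_0=0$. The $b$ subtrees of the root are independent, so
\[
1+\psi_{h+1}=(1+\chi)^\nu\,(1+\cT\psi_h/b)^b\le e^{y},\qquad y:=\chi\nu+\cT\psi_h .
\]
By the induction hypothesis and Steps 1 and 2,
\[
0\le y\le\chi\bar\Omega+\alpha C_5\chi^2f^2\le(C_4+1)\chi f\le1 .
\]
Since $e^y-1\le y+y^2$ on $[0,1]$, it follows that
\[
\psi_{h+1}\le\chi\bar\Omega+\big(\alpha C_5+(C_4+1)^2\big)\chi^2f^2=\chi\bar\Omega+C_5\chi^2f^2 .
\]
This proves the claim. In particular $\psi_h\le(C_4+1)\chi f\le1$, and monotone convergence finishes the proof.
\end{proof}

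\subsection{The lower bound}

We now choose different values of $m$ and $L$. Let $L:=\max\{L_0-\omega',0\}$. By \eqref{eq:balance}, a large constant $\omega'$ ensures that the hypothesis of Lemma \ref{lem:overlap} holds whenever $L>0$. Let $m:=\lfloor c_1\log n\rfloor$, where $c_1$ is chosen below, and put $t:=\lfloor\sigma_m+L\rfloor$.

For $v\in U_0$, let $\widetilde\p_v$ be the following law. The cascade runs on the infinite tree from $v$. The vertices of $\cN_v(\kappa\log n)$ produce data according to their copies in the tree, and all other vertices of $G$ are healthy. By the coupling in Appendix \ref{app:basic}, this agrees with the true model up to time $t_{max}$ with high probability. Let $\p_0$ be the law of the data when every vertex is healthy, and define
\[
\mathcal A_v:=\{T<\infty,\ \dist(v,\hv)\le\tfrac12\log_\Delta n\}.
\]

Condition on the history $\mathcal F$ of the tree cascade up to $\sigma_m$, which determines $t$. Suppose that it satisfies the first two bounds displayed in Lemma \ref{lem:tree}. Let $\Lambda$ be the likelihood ratio of $\widetilde\p_v(\cdot\mid\mathcal F)$ to $\p_0$ for the data up to round $t$. It is an average, over continuations of the cascade, of products of single-observation likelihood ratios. Hence
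\[
\E_0\Lambda^2=\E\big[(1+\chi)^{\Omega^*}\mid\mathcal F\big],
\]
where $\Omega^*$ counts the pairs (vertex of the ball, round up to $t$) that are infected in both of two independent continuations.

The vertices of $\cC(\sigma_m)$ contribute at most $m(2/\gamma+L+1)$ to $\Omega^*$. The branches are independent, and each contributes a factor of at most
\[
\E(1+\chi)^{\Omega(t-\sigma_m-X,\ t-\sigma_m-X')}.
\]
This factor is at most $2$ by Lemma \ref{lem:overlap} if $L>0$, and it equals $1$ if $L=0$. Also $\chi(1+L)\le C\delta\log(e/\delta)\le C$. Therefore
\[
\E_0\Lambda^2\le e^{\chi m(2/\gamma+L+1)}\,2^{bm}\le e^{C_6m}\le n^{1/4},
\]
where we choose $c_1:=1/(4C_6)$. By the Cauchy--Schwarz inequality,
\[
\widetilde\p_v(\mathcal A_v,\ T\le t\mid\mathcal F)\le n^{1/8}\,\p_0(\mathcal A_v)^{1/2}.
\]
A ball of radius $\frac12\log_\Delta n$ has at most $2\sqrt n$ vertices, so $\sum_v\p_0(\mathcal A_v)\le2\sqrt n$. By Jensen's inequality, the average of the right side over $v\in U_0$ is $O(n^{-1/8})$.

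It follows that the cascade is located by time $\sigma_m+L$ with probability $o(1)$. On the other hand, Lemma \ref{lem:tree} shows that with high probability
\[
|\cC(\sigma_m+L)|\ge\tfrac12me^{\gamma L}\ge\tfrac12e^{-\gamma\omega'}mK(\delta)>c\Nrand
\]
for a small constant $c$. This proves item 2. \qed

\end{document}
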